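# Inference with Unknown, Source-Specific Label Noise: Root-n Logistic Regression from K+2 Labels per Source

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-class logistic regression when the labels come from $n$ sources, each with its own unknown confusion matrix and intercepts. Every source labels $T$ items, no item is labeled twice, and no clean label is observed. The parameters of a source may depend arbitrarily on its features. We show that the slopes can be estimated at rate $n^{-1/2}$, uniformly over the noise and up to a relabeling of the classes, if and only if $T\ge K+2$. This holds for every bounded design with a density, when the parameters are bounded and the classes have separated slopes. Each source must beat chance by a fixed margin if $K=2$, and have class-wise accuracy above $1/\sqrt2$ by a fixed margin if $K\ge3$. The estimator is built from determinants whose conditional mean is zero for every confusion matrix. For binary labels we also treat the high-dimensional setting, for sub-gaussian designs whose two-dimensional projections have densities bounded below near the origin. With four labels per source, a polynomial-time algorithm estimates an $s$-sparse slope at rate $\sqrt{s\log(np)/n}$. Under further sparsity conditions, de-biasing gives asymptotically valid confidence intervals.

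## 1 Introduction

Labels are often collected from many small sources. A crowd worker annotates a few images, a physician diagnoses a few patients, and a screening assay is run in many small batches. Each source makes errors at its own rates and sees its own mix of classes. These rates are rarely known, and they cannot be estimated accurately from a handful of labels.

Song, Dai, Raskutti and Barber (2020) developed estimation and testing for logistic regression with class-conditional noise, in both low and high dimensions. Their theory requires a single pair of noise rates that is known in advance and unrelated to the features. They note that both requirements are limiting, and they point to outside information, such as validation data, as the remedy.

This article shows that grouped data need no outside information. We give every source its own noise rates and intercepts, and we allow these to depend on the features of all its items. The number of nuisance parameters then grows in proportion to the sample size. We determine exactly how many labels per source are needed to estimate the slopes at the parametric rate. With two classes the answer is four. With ten classes, each source has 99 free parameters and the answer is twelve.

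### 1.1 Related Work

With known noise rates, one can maximize the likelihood (Magder and Hughes, 1997) or minimize an unbiased convex surrogate (Natarajan et al., 2018). Song et al. (2020) compare the two approaches. Unknown rates that are common to all observations can be estimated jointly with the slopes (Hausman et al., 1998). Lewbel (2000) proves identification with feature-dependent rates when one regressor is excluded from the noise, and Guo et al. (2026) model the dependence in order to select variables. Work on multiple annotators typically uses repeated labels on each item or estimates the confusion matrices from many labels per annotator (Dawid and Skene, 1979; Khetan et al., 2018; Egami and Shin, 2026).

Our model has incidental parameters in the sense of Neyman and Scott (1948). Without label noise, conditioning removes the intercepts (Rasch, 1960; Chamberlain, 1980). With two observations per group, only the logistic link permits root-$n$ estimation (Chamberlain, 2010). When conditioning is unavailable, one can look for functions whose mean is zero at every value of the nuisance parameter. This is the functional differencing of Bonhomme (2012), and it is the route we take. Davezies et al. (2023) apply it to generalized logistic links, and Dano et al. (2025) survey its use in logit models with correctly observed outcomes.

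The closest precursor is in psychometrics. Keats (1974) used projective transformations to add guessing to the Rasch model, and Colonius (1977) showed that conditional inference does not apply to the resulting model. The polynomials we use are also known. They are equations for the projective equivalence of point configurations (Kapranov, 1993; Berget and Fink, 2018, Section 4). Kong (2020) exploited the facts that determinants have unbiased estimates and are multiplied by a constant under label noise, in a peer prediction mechanism with $2K$ tasks. To our knowledge, these ingredients have not been used to estimate regression coefficients with incidental confusion matrices, and the threshold $K+2$ is new.

### 1.2 Our Contributions

- **A sharp threshold.** Suppose the design is bounded and has a density, the parameters are bounded, the slopes are separated, and the sources are accurate enough (A1 and A2). Then $K+2$ labels per source give a uniformly root-$n$ consistent estimator, which is asymptotically normal at interior parameter values (Theorem 5). With $K+1$ labels or fewer, no estimator is uniformly root-$n$ consistent (Theorem 6).
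- **High-dimensional estimation and testing.** For binary labels and designs satisfying A3, a polynomial-time algorithm attains the rate $\sqrt{s\log(np)/n}$ when the signal norm is bounded above and below (Theorem 8). For $p\ge n$, this is the rate that Song et al. obtain with known, common noise rates. Confidence intervals follow under sparsity conditions analogous to theirs (Theorem 9).
- **Limits on other approaches in the binary case.** If the feature vectors of a source are linearly independent, no conditionally Fisher-consistent convex loss determines the length of the slope (Proposition 3). With four distinct linear predictors our estimating function is unique up to a factor, and only the logistic link always admits one (Proposition 4). With three labels and unrestricted sources, the length of the slope is not identified under any design (Proposition 7).

Section 2 describes the model and Section 3 constructs the estimating functions. Sections 4 and 5 treat the classical and high-dimensional regimes. Proofs not given in the text are in the appendices.

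## 2 Problem Setup

A source has a feature matrix $X\in\mathbb R^{T\times p}$ with rows $x_1,\dots,x_T$, and an unobserved parameter $\nu=(\alpha,R)$. Here $\alpha\in\mathbb R^K$, and $R$ is a column-stochastic $K\times K$ matrix. Given $(X,\nu)$, the pairs $(y_t,z_t)$ of true and observed labels are independent over $t$, with

$$
\mathbb P(y_t=k\mid X,\nu)\propto\exp(\alpha_k+x_t^\top\beta_k),\qquad \mathbb P(z_t=l\mid y_t=k,X,\nu)=R_{lk}.
$$

We observe $n$ independent copies $(X_i,z_i)$ of $(X,z)$. The target is $B=(\beta_1,\dots,\beta_K)$, normalized by $\sum_k\beta_k=0$, and its true value is $B_0$. We call the conditional law $G$ of $\nu$ given $X$ the *noise law*. It is restricted only through its support.

**A1.** *For constants $A>0$ and $\kappa\in(0,1/4)$, almost surely $\|\alpha\|_\infty\le A$, and*

$$
R_{11}+R_{22}\ge1+\kappa\quad\text{if }K=2,\qquad\qquad \min_kR_{kk}\ge 2^{-1/2}+\kappa\quad\text{if }K\ge3.
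$$

Let $v(x;B)=(e^{x^\top\beta_k})_{k\le K}$ and $M=R\,\mathrm{diag}(e^{\alpha_1},\dots,e^{\alpha_K})$. The probability vector of $z_t$ given $(X,\nu)$ is

$$
M\,v(x_t;B_0)/N_t,\qquad N_t=\mathbf 1^\top M\,v(x_t;B_0).\tag{1}
$$

Thus the label noise and the intercepts act together as one projective transformation, which is shared by all items of the source.

When $K=2$, we code the labels as 0 and 1. We write $\beta_0\in\mathbb R^p$ for the difference of the two true slopes and $\alpha$ for the difference of the two intercepts. With $\mu(u)=e^u/(1+e^u)$,

$$
\mathbb P(z_t=1\mid X,\nu)=\rho_0+\bar\rho\,\mu(\alpha+x_t^\top\beta_0),\qquad \bar\rho=1-\rho_0-\rho_1,\tag{2}
$$

where $\rho_0$ and $\rho_1$ are the false positive and false negative rates. Under A1, $|\alpha|\le2A$ and $\bar\rho\ge\kappa$.

### Connection to Positive-Unlabeled Learning

If $\nu$ is constant, (2) is the model of Song et al. (2020), and independent observations may be grouped arbitrarily. They show that positive-unlabeled data correspond to $\rho_0=0$. In that case the prevalence of positives determines $\rho_1$ and, under case-control sampling, a shift of the intercept. Both quantities are part of $\nu$, so the estimators below do not use the prevalence.

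## 3 Approaches for Inference without the Noise Rates

### 3.1 Binary Labels

Let $K=2$ and $T=4$. For $z\in\{0,1\}^4$ and $\eta\in\mathbb R^4$, define

$$
Z(z)=\begin{pmatrix}(z_1-z_2)(z_3-z_4)\\ (z_1-z_3)(z_2-z_4)\end{pmatrix},\qquad m(\eta)=\frac{\sum_{y}Z(y)\,e^{y^\top\eta}}{\sum_{y}e^{y^\top\eta}},
$$

where the sums run over the six vectors $y\in\{0,1\}^4$ with two ones. The function $m$ is bounded and analytic, and its derivatives of every order are bounded. Expanding the numerator shows that $m(\eta)$ is a positive multiple of $Z(e^{\eta_1},\dots,e^{\eta_4})$. Set

$$
\varphi(\eta,z)=Z_1(z)\,m_2(\eta)-Z_2(z)\,m_1(\eta).
$$

**Proposition 1.** *Under (2), $\mathbb E[Z(z)\mid X,\nu]=\omega\,m(X\beta_0)$, where $\omega=\bar\rho^{\,2}\,\mathbb P(\sum_ty_t=2\mid X,\nu)$. In particular, $\mathbb E[\varphi(X\beta_0,z)\mid X,\nu]=0$.*

*Proof.* Given $(X,\nu,y)$, the $z_t$ are independent with means $\rho_0+\bar\rho y_t$. Hence $Z(z)$ has conditional mean $\bar\rho^{\,2}Z(y)$. This vanishes unless $\sum_ty_t=2$. Conditionally on that event, $y$ has probabilities proportional to $e^{y^\top X\beta_0}$. ∎

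So $(\alpha,\rho_0,\rho_1)$ affect the length of the mean of $Z$ but not its direction.

### 3.2 Any Number of Classes

Let $T=K+2$. For a candidate $B$, put $v_t=v(x_t;B)$ and

$$
V=(v_1,\dots,v_K),\qquad a=\mathrm{adj}(V)\,v_{K+1},\qquad b=\mathrm{adj}(V)\,v_{K+2},
$$

where $\mathrm{adj}$ is the adjugate. For vectors $w_1,\dots,w_{K+2}\in\mathbb R^K$, form the $2K\times(K+2)$ matrix

$$
\begin{pmatrix}a_1w_1&\cdots&a_Kw_K&w_{K+1}&0\\ b_1w_1&\cdots&b_Kw_K&0&w_{K+2}\end{pmatrix}.\tag{3}
$$

For each pair $k<l$, take the minor formed by the first $K$ rows and rows $K+k$ and $K+l$. This gives a vector of $\binom K2$ minors. We write $D(B;X,z)$ for this vector when $w_t$ is the standard basis vector $e_{z_t}$. We write $d(B,B_0;X)$ for it when $w_t=v(x_t;B_0)$. Let $M^{(2)}$ be the $\binom K2\times\binom K2$ matrix of $2\times2$ minors of $M$.

**Proposition 2.** *For all $B$, $B_0$, $X$ and $\nu$,*

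$$
\mathbb E[D(B;X,z)\mid X,\nu]=\Gamma\,d(B,B_0;X),\qquad \Gamma=\frac{\det(M)\,M^{(2)}}{N_1\cdots N_{K+2}},\tag{4}
$$

*and $d(B_0,B_0;X)=0$.*

*Proof.* Each minor is linear in each $w_t$. By conditional independence, its mean is obtained by replacing $e_{z_t}$ with the vector (1). Replacing every $w_t$ by $Mw_t$ multiplies both row blocks of (3) by $M$. The top block contributes the factor $\det M$, and the two rows taken from the bottom block contribute $M^{(2)}$. This proves (4).

If $w_t=v_t$ for all $t$, then (3) annihilates the nonzero vector $(1,\dots,1,-\det V,-\det V)^\top$. All its maximal minors therefore vanish. ∎

A mean-zero function need not identify $B_0$. In (4), the average of $\Gamma$ over the noise law might be singular, and $d$ might vanish at wrong values of $B$. The proof of Theorem 5 excludes both possibilities.

### 3.3 Convex Losses and Other Links

With known noise rates, a convex surrogate loss is available. The next result shows that it has no counterpart here, even if the loss may depend on $X$ and on all labels of a source jointly.

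**Proposition 3.** *Consider (2) with any $T\ge2$ and a fixed $X$ whose rows are linearly independent. Let $\ell(\beta,z)$ be real-valued and convex in $\beta\in\mathbb R^p$ for each $z\in\{0,1\}^T$. Suppose that $\beta_0$ minimizes $\beta\mapsto\mathbb E_{\beta_0,\nu}\,\ell(\beta,z)$ for every $\beta_0$ and every $\nu$ allowed by A1. If $X\beta_0$ has distinct entries, then $\lambda\beta_0$ is also a minimizer for every $\lambda>0$.*

Next, replace $\mu$ in (2) by a continuous, strictly increasing distribution function $F$ on $\mathbb R$. Call $f:\{0,1\}^4\to\mathbb R$ *noise-free at $\eta$* if $\mathbb Ef(z)=0$ when $X\beta_0=\eta$, for all $\alpha\in\mathbb R$ and all rates with $\rho_0+\rho_1<1$.

**Proposition 4.** *(i) If $F=\mu$ and $\eta$ has distinct entries, the noise-free functions at $\eta$ are exactly the multiples of $\varphi(\eta,\cdot)$. (ii) If a nonzero noise-free function exists at every $\eta$ with distinct entries, then $F(u)=\mu(c_1u+c_2)$ for some $c_1>0$ and $c_2\in\mathbb R$.*

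### 3.4 Notation

We write $\mathbb B_q(r)$ for the $\ell_q$ ball of radius $r$, and $\mathbb P_n$ for the average over sources. The operator $H_k$ keeps the $k$ entries of largest magnitude and sets the rest to zero. It is the identity if $k\ge p$. We put $\|u\|_{(k)}=\|H_ku\|_2$. For $u,w\in\mathbb R^K$, the vector $u\wedge w$ has entries $u_kw_l-u_lw_k$ for $k<l$. The positive constants $c$ and $C$ may change from line to line.

## 4 Estimation and Testing in the Classical Regime

In this section $p$, $K$, $T$ and the law of $X$ are fixed.

**A2.** *$X$ has bounded support and a Lebesgue density on $\mathbb R^{T\times p}$. The parameter lies in*

$$
\mathcal B=\Big\{B:\ \sum_k\beta_k=0,\ \ \|B\|_F\le r,\ \ \|\beta_k-\beta_l\|_2\ge1/r\ \text{ for }k\ne l\Big\},
$$

*where $r$ is large enough that $\mathcal B$ has interior points in the subspace $\sum_k\beta_k=0$.*

Let $\mathrm{dist}(B,B')=\min_\Pi\|B\Pi-B'\|_F$, the minimum being over permutation matrices.

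### 4.1 Root-n Consistency and Asymptotic Normality

For $T\ge K+2$, keep the first $K+2$ items of each source and define

$$
\widehat B\in\operatorname*{arg\,min}_{B\in\mathcal B}\ \frac1{n^2}\sum_{i,j=1}^ne^{-\|X_i-X_j\|_F^2}\,\big\langle D(B;X_i,z_i),\,D(B;X_j,z_j)\big\rangle.\tag{5}
$$

This is an integrated conditional moment criterion of the kind used by Bierens (1982) and Domínguez and Lobato (2004).

**Theorem 5.** *Assume A1, A2 and $T\ge K+2$. There is a constant $C$, depending only on $(p,K,r,A,\kappa)$ and the law of $X$, such that for all $n$*

$$
\sup_{B_0\in\mathcal B}\ \sup_G\ \mathbb E\,\mathrm{dist}(\widehat B,B_0)\le C/\sqrt n.
$$

*Now fix $G$ and an interior point $B_0$ of $\mathcal B$, and order the columns of $\widehat B$ to be closest to $B_0$. Then $\sqrt n(\widehat B-B_0)$ converges to a centered normal law that is nondegenerate on the subspace $\sum_k\beta_k=0$.*

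The influence function is given in (9). Its plug-in covariance is consistent, so Wald tests are asymptotically valid.

### 4.2 Necessity of K+2 Labels

**Theorem 6.** *Assume A1, A2 and $T\le K+1$. Then, with the infimum over all estimators,*

$$
\sqrt n\ \inf_{\widetilde B}\ \sup_{B_0\in\mathcal B}\ \sup_G\ \mathbb E\,\mathrm{dist}(\widetilde B,B_0)\longrightarrow\infty.
$$

The reason is that any two generic configurations of $K+1$ points are projectively equivalent. For almost every $X$, a small change in $B$ can therefore be absorbed by a change in $M$.

For binary labels, the failure is stronger once the numerical bounds in A1 are dropped.

**Proposition 7.** *Consider (2) with $T\le3$, any design, any $\beta_0$, and any noise law with $\rho_0+\rho_1<1$. For every $\lambda>1$ there is another noise law with $\rho_0+\rho_1<1$ under which $\lambda\beta_0$ generates the same distribution of $(X,z)$.*

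## 5 Estimation and Testing in the High-Dimensional Regime

Let $K=2$, $T=4$ and $p\ge2$, and take $n$ even for convenience.

**A3.** *(i) $\mathbb E\exp\{(u^\top x_t)^2/\sigma_X^2\}\le2$ for all unit vectors $u$ and all $t$. (ii) There is $c_X>0$ such that, for every $p\times2$ matrix $U$ with orthonormal columns,*

$$
\mathbb P(XU\in S)\ge c_X\,\mathrm{Leb}(S)\qquad\text{for all Borel }S\subseteq\mathcal W:=[-c_X,c_X]^{4\times2}.
$$

**A4.** *$\|\beta_0\|_0\le s\le p$ and $1/r\le\|\beta_0\|_2\le r$, for a constant $r\ge2$.*

For example, A3 holds with dimension-free constants if the rows are independent and centered Gaussian, with covariance eigenvalues bounded above and below. Constants in this section depend only on $(\sigma_X,c_X,r,A,\kappa)$.

### 5.1 $\ell_2$ Consistency

Define

$$
w=m_1\nabla m_2-m_2\nabla m_1,\qquad \psi(\eta,z)=\varphi(\eta,z)\,w(\eta),\qquad \Psi_n(\beta)=\mathbb P_n\big[X^\top\psi(X\beta,z)\big].
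$$

Let $\Psi=\mathbb E\Psi_n$. Proposition 1 gives $\Psi(\beta_0)=0$ and

$$
J:=\nabla\Psi(\beta_0)=\mathbb E\big[\omega\,X^\top w(X\beta_0)\,w(X\beta_0)^\top X\big].\tag{6}
$$

The equation $\Psi(\beta)=0$ has other roots, including $0$ and $-\beta_0$, so a good starting point is needed. Write $\delta=x_1-x_2$ and $\chi_h(u)=(1-|u|/h)_+$. The algorithm has tuning constants $h$, $\gamma_+$ and an integer $L$, and it uses the sparsity level $k=Ls$.

**Step 1 (direction).** Let $g_n(b)$ be the average of $(z_1-z_2)\chi_h(\delta^\top b)\,\delta$ over the first half of the sources. Let $\mathcal K=\mathbb B_2(1)\cap\mathbb B_1(\sqrt s)$. Starting from $b_1=0$, compute

$$
b_{j+1}=\mathrm{Proj}_{\mathcal K}\Big(b_j+\frac{g_n(H_kb_j)}{p\sqrt n}\Big),\qquad j=1,\dots,np.
$$

**Step 2 (length and sign).** The candidates are the vectors $\lambda H_kb_j/\|H_kb_j\|_2$ with $j\le np$, $b_j\ne0$, $\lambda\in n^{-1}\mathbb Z$ and $1/r\le|\lambda|\le r$. Let $\beta^{(0)}$ be the candidate that maximizes the average, over the second half of the sources, of

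$$
\frac{\langle Z(z),m(X\beta)\rangle}{\|m(X\beta)\|_2}+(z_1-z_2)\,\mathrm{sign}(\delta^\top\beta).\tag{7}
$$

Here $0/0=0$, and $\beta^{(0)}=0$ if there is no candidate.

**Step 3 (refinement).** Iterate $\beta^{(l+1)}=H_k\big(\beta^{(l)}-\Psi_n(\beta^{(l)})/\gamma_+\big)$ and return $\widehat\beta=\beta^{(n)}$.

The number of arithmetic operations is polynomial in $n$ and $p$. Step 1 adapts the band-restricted updates used to learn halfspaces with bounded noise (Diakonikolas et al., 2020; Zhang et al., 2020). The second term of (7) is the score of Manski (1987). Step 3 is iterative hard thresholding with an enlarged sparsity level, as in Jain et al. (2014).

**Theorem 8.** *Assume A1, A3 and A4. There are constants $h$, $L$, $\gamma_+$ and $C$ such that, if $n\ge Cs\log(np)$, then with probability at least $1-C/(np)$,*

$$
\|\widehat\beta-\beta_0\|_2\le C\sqrt{\frac{s\log(np)}n}.
$$

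### 5.2 De-Biasing

Fix a coordinate $j$ and let $\theta=J^{-1}e_j$. Lemma 13 shows that $J$ is invertible. Starting from $\theta^{(0)}=0$, iterate

$$
\theta^{(l+1)}=H_k\Big(\theta^{(l)}-\big\{\nabla\Psi_n(\widehat\beta)\,\theta^{(l)}-e_j\big\}/\gamma_+\Big),
$$

and put $\widehat\theta=\theta^{(n)}$. Following the one-step construction of van de Geer et al. (2014), define

$$
\widehat\beta_j^{\,\mathrm{db}}=\widehat\beta_j-\widehat\theta^\top\Psi_n(\widehat\beta),\qquad \widehat\sigma^2=\mathbb P_n\big[\{\widehat\theta^\top X^\top\psi(X\widehat\beta,z)\}^2\big].
$$

**Theorem 9.** *Consider any sequence of models satisfying A1, A3 and A4 with fixed constants, and use the tuning constants of Theorem 8. Suppose that $\|\theta\|_0\le s$ and $s\log(np)=o(\sqrt n)$. Then*

$$
\sqrt n\,(\widehat\beta_j^{\,\mathrm{db}}-\beta_{0j})/\widehat\sigma\ \xrightarrow{d}\ \mathcal N(0,1),
$$

*and $c\le\widehat\sigma\le C$ with probability tending to one.*

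Taking $s=p$ removes both sparsity assumptions whenever $p\log n=o(\sqrt n)$.

## 6 Conclusion

Under A1 and A2, unknown source-specific noise is compatible with uniform root-$n$ estimation exactly when each source gives at least $K+2$ labels. For binary labels and designs satisfying A3, the high-dimensional rate known for given noise rates is attained in polynomial time without them.

Several limitations remain. The length of the slope is identified through the logistic form, so the warning of Hastie and Fithian (2013) about misspecification still applies. The noise must be constant within a source, and our guarantees require continuous features. For $K\ge3$, we do not know whether the accuracy level $1/\sqrt2$ can be lowered, and we have not tracked how the constants grow with $K$. We have not attempted to minimize the asymptotic variance.

## Appendix A. Proofs for Results in Section 3

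### A.1 Proof of Proposition 3

We use a curve of observationally equivalent parameters. It also underlies the non-identifiability found by Maris and Bechger (2009) in the three-parameter logistic model.

Fix a small $\epsilon>0$. For $\eta\in\mathbb R^T$ with distinct entries and $u\in[0,\epsilon]$, let $\eta_t(u)=\log(e^{\eta_t}+u)$. With $u'=\epsilon-u$, direct calculation gives

$$
\mu(\eta_t(\epsilon))=\frac{u'}{1+u'}+\frac1{1+u'}\,\mu\big(\eta_t(u)-\log(1+u')\big).
$$

Hence every $\beta$ with $X\beta=\eta(u)$ generates the same law of $z$, when paired with $\rho_0=u'/(1+u')$, $\rho_1=0$ and $\alpha=-\log(1+u')$. These values satisfy A1 for small $\epsilon$.

All such $\beta$ minimize the same expected loss. By convexity, that loss is constant on

$$
\Omega_\eta=\big\{\beta:\ X\beta\in\mathrm{conv}\{\eta(u):0\le u\le\epsilon\}\big\}.
$$

Every $z$ has positive probability, so each convex function $\ell(\cdot,z)$ is affine on $\Omega_\eta$.

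The functions $1,\eta_1(u),\dots,\eta_T(u)$ are linearly independent, because the derivatives $1/(e^{\eta_t}+u)$ have distinct poles. The curve therefore contains $T+1$ affinely independent points. Since $X$ is onto, $\Omega_\eta$ has nonempty interior. These points move continuously with $\eta$, so the interiors of $\Omega_\eta$ and $\Omega_{\eta'}$ meet when $\eta'$ is near $\eta$.

Consequently, the affine function that agrees with $\ell(\cdot,z)$ on $\Omega_\eta$ is locally constant in $\eta$. Since $\beta\in\Omega_{X\beta}$, each $\ell(\cdot,z)$ is affine on the open convex cone of those $\beta$ for which $X\beta$ has the same strict ordering as $X\beta_0$. An affine function with an interior minimum is constant. The cone contains $\lambda\beta_0$ for all $\lambda>0$, which proves the claim. ∎

### A.2 Proof of Proposition 4

Identify $f$ with the multi-affine polynomial $P(q)=\mathbb Ef(z)$, where the $z_t$ are independent Bernoulli variables with means $q_t$. Put $F_\alpha=(F(\alpha+\eta_t))_{t\le4}$.

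The function $f$ is noise-free exactly when $P(c\mathbf 1+c'F_\alpha)=0$ for all real $c,c',\alpha$, because a polynomial that vanishes on an open set of $(c,c')$ vanishes everywhere. The space of such $P$ is thus closed under taking homogeneous components and under the operator $\partial=\sum_t\partial/\partial q_t$.

This space contains no nonzero constant. It also contains no nonzero linear form. Indeed, suppose $\sum_tc_tF(\alpha+\eta_t)=0$ for all $\alpha$. Taking Fourier–Stieltjes transforms gives $\sum_tc_te^{-i\xi\eta_t}=0$ for $\xi$ near zero, so every $c_t$ is zero.

A homogeneous member $P$ of degree $j\ge2$ therefore satisfies $\partial^{j-1}P=0$. There are three cases.

- If $j=4$, then $P=0$, since $\partial^3(q_1q_2q_3q_4)=6\sum_tq_t$.
- If $j=3$, write $P=\sum_tc_t\prod_{i\ne t}q_i$. The condition reads $\sum_{t\ne i}c_t=0$ for all $i$, so $P=0$.
- If $j=2$, write $P=\sum_{i<t}c_{it}q_iq_t$. The condition gives $c_{12}=c_{34}$, $c_{13}=c_{24}$, $c_{14}=c_{23}$ and $c_{12}+c_{13}+c_{14}=0$. So $P$ lies in the span of $Z_1(q)$ and $Z_2(q)$.

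The noise-free functions are thus the functions $\langle\zeta,Z\rangle$ with $\zeta$ orthogonal to $Z(F_\alpha)$ for all $\alpha$. For $F=\mu$, Proposition 1 shows that $Z(F_\alpha)$ is a positive multiple of $m(\eta)\ne0$. This proves (i).

Under the hypothesis of (ii), the ratio $Z_1(F_\alpha)/Z_2(F_\alpha)$ does not depend on $\alpha$. Letting $\eta_1\to-\infty$ and $\eta_4\to\infty$ shows that

$$
\mathrm{logit}\,F(\alpha+\eta_2)-\mathrm{logit}\,F(\alpha+\eta_3)
$$

does not depend on $\alpha$. So $\mathrm{logit}\,F-\mathrm{logit}\,F(0)$ is additive and continuous, and hence linear. ∎

## Appendix B. Proofs for Results in Section 4

### B.1 Two Lemmas

The first lemma shows that averaging over sources cannot cancel the signal in (4).

**Lemma 10.** *Under A1 and A2, the matrices $\Gamma$ in (4) lie in a fixed compact convex set $\mathcal G$ of invertible matrices.*

*Proof.* The matrix $\Gamma$ is continuous in $(X,\nu,B_0)$, which ranges over a compact set. Let $\mathcal G$ be the convex hull of its range, which is compact. If $K=2$, then $\Gamma=\det(M)^2/\prod_tN_t$ is a positive scalar, and the claim follows.

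Let $K\ge3$. Call a matrix *dominant* if each diagonal entry exceeds the sum of the absolute values of the other entries in its column. Dominant matrices form a convex set and have positive determinant. The matrix $R$ is dominant, so $\Gamma$ equals $R^{(2)}$ multiplied on the right by a positive diagonal matrix.

Column $(k,l)$ of $R^{(2)}$ has entries $R_{ik}R_{jl}-R_{jk}R_{il}$ for $i<j$. The products $R_{ik}R_{jl}$, taken over all $(i,j)$, are nonnegative and sum to one, and each appears at most once in this column. The diagonal entry minus the absolute values of the other entries is therefore at least $2R_{kk}R_{ll}-1>0$. So $\Gamma$ is dominant, and so is every element of $\mathcal G$. ∎

The second lemma gives global and first-order identification.

**Lemma 11.** *Let $B,B_0\in\mathcal B$.*

*(i) If $\mathrm{dist}(B,B_0)>0$, then $d(B,B_0;X)\ne0$ for Lebesgue-almost every $X$.*

*(ii) Let $E\ne0$ have columns $\xi_1,\dots,\xi_K$ with sum zero. Then $\frac{\partial}{\partial\tau}d(B_0+\tau E,B_0;X)\big|_{\tau=0}\ne0$ for almost every $X$.*

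*Proof.* Both functions are analytic in $X$, so it suffices to show that they do not vanish identically. Let a superscript $0$ denote evaluation at $B_0$. Taking the Schur complement of the upper left $K\times K$ block in each minor of (3) gives

$$
d(B,B_0;X)=v^0_{K+2}\wedge Q\,v_{K+2},\qquad Q=V^0\,\mathrm{diag}\Big(a^0_t\prod_{i\ne t}a_i\Big)_{t\le K}\,\mathrm{adj}(V).
$$

This is a polynomial identity in the $v_t$ and $v_t^0$, so it also holds when that block is singular. The matrix $Q$ does not involve $x_{K+2}$.

Up to sign, each of $\det V$, $\det V^0$, $a_t$ and $a_t^0$ is the determinant of $K$ linearly independent exponentials evaluated at $K$ of the points $x_1,\dots,x_{K+1}$. Each is thus a nonzero analytic function. Fix $x_1,\dots,x_{K+1}$ so that none of them vanishes. Then $Q$ is invertible. Write $x=x_{K+2}$.

(i) Suppose $d$ vanishes for all $x$. Then $Qv(x;B)=f(x)\,v(x;B_0)$, where

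$$
f(x)=e^{-x^\top\beta_1^0}\,\big(Qv(x;B)\big)_1
$$

is a nonzero linear combination of exponentials. Let $e^{x^\top\zeta}$ occur in $f$ with a nonzero coefficient. Comparing $k$th coordinates shows that $\zeta+\beta_k^0$ is one of the $\beta_l$. These $K$ vectors are distinct, so $\{\zeta+\beta_k^0\}_k=\{\beta_l\}_l$. Summing gives $\zeta=0$, and hence $\mathrm{dist}(B,B_0)=0$.

(ii) At $B=B_0$ we have $Q=qI$ with $q\ne0$. Entry $(k,l)$ of the derivative equals

$$
q\,x^\top(\xi_l-\xi_k)\,e^{x^\top(\beta_k^0+\beta_l^0)}
$$

plus a linear combination of exponentials with constant coefficients. Distinct exponentials are linearly independent over the polynomials. So this entry vanishes identically only if $\xi_l=\xi_k$. If that holds for all pairs, then $E=0$. ∎

### B.2 Proof of Theorem 5

Let $\Phi$ be a Hilbert space feature map with $\langle\Phi(X),\Phi(X')\rangle=e^{-\|X-X'\|_F^2}$. If $f$ is bounded and $\mathbb E[f(X)\Phi(X)]=0$, then $f(X)=0$ almost surely. This holds because Gaussian convolution is injective on finite signed measures.

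Put $\Xi_n(B)=\mathbb P_n[D(B;X,z)\otimes\Phi(X)]$. The criterion (5) is $\|\Xi_n(B)\|^2$. By Proposition 2 and Lemma 10,

$$
\Xi(B):=\mathbb E\,\Xi_n(B)=\mathbb E\big[\{\bar\Gamma(X)\,d(B,B_0;X)\}\otimes\Phi(X)\big],\qquad \bar\Gamma(X)=\mathbb E[\Gamma\mid X]\in\mathcal G.
$$

Permuting the columns of $B$ multiplies $a$ and $b$ by a common sign. It therefore changes neither $\|\Xi_n(B)\|$ nor $\|\Xi(B)\|$.

*Uniform identification.* We claim that there is $c>0$ such that, for all $B,B_0\in\mathcal B$ and all $G$,

$$
\|\Xi(B)\|\ge c\,\mathrm{dist}(B,B_0).\tag{8}
$$

Suppose not. Then there are sequences $B_j$, $B_{0,j}$ and $\bar\Gamma_j$ with $\tau_j=\mathrm{dist}(B_j,B_{0,j})>0$ and $\|\Xi_j(B_j)\|/\tau_j\to0$. After permuting columns, we may assume $\tau_j=\|B_j-B_{0,j}\|_F$.

Pass to a subsequence along which $B_j$, $B_{0,j}$ and $(B_j-B_{0,j})/\tau_j$ converge, and $\bar\Gamma_j$ converges weakly in $L^2$ of the law of $X$. The weak limit $\bar\Gamma_\infty$ takes values in $\mathcal G$, because closed convex subsets of $L^2$ are weakly closed.

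The functions $d(B_j,B_{0,j};\cdot)/\tau_j$ converge uniformly on the support of $X$ to a limit $d_\infty$. If $\lim\tau_j>0$, then $d_\infty\ne0$ almost everywhere by Lemma 11(i). If $\tau_j\to0$, then $d_\infty$ is a directional derivative, since $d(B_{0,j},B_{0,j};\cdot)=0$, and Lemma 11(ii) gives the same conclusion.

Passing to the limit gives $\mathbb E[(\bar\Gamma_\infty d_\infty)\otimes\Phi]=0$, so $\bar\Gamma_\infty d_\infty=0$ almost surely. This contradicts the invertibility of $\bar\Gamma_\infty$ and proves (8).

*The risk bound.* Let $S_n=\sup_{B\in\mathcal B}\|\Xi_n(B)-\Xi(B)\|$. Since $\Xi(B_0)=0$,

$$
c\,\mathrm{dist}(\widehat B,B_0)\le\|\Xi_n(\widehat B)\|+S_n\le\|\Xi_n(B_0)\|+S_n\le2S_n.
$$

For a smooth Hilbert-valued function $f$ on a cube, the fundamental theorem of calculus in each variable gives $\sup\|f\|\le C\sum_I\int\|\partial_If\|$. Here $I$ runs over all sets of coordinates. Apply this to $f=\Xi_n-\Xi$ on a cube containing $\mathcal B$. Each $\partial_If(B)$ is an average of $n$ independent, centered, uniformly bounded terms, so its expected norm is at most $C/\sqrt n$. Hence $\mathbb ES_n\le C/\sqrt n$, which proves the risk bound.

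*Normality.* Let $\Lambda$ be the derivative of $\Xi$ at $B_0$, restricted to the subspace $\sum_k\beta_k=0$. It is injective by (8). The second derivatives of $\Xi_n$ are uniformly bounded, so the law of large numbers and root-$n$ consistency give

$$
\dot\Xi_n(\widehat B)=\Lambda+o_p(1),\qquad \Xi_n(\widehat B)=\Xi_n(B_0)+\Lambda(\widehat B-B_0)+o_p(n^{-1/2}).
$$

With probability tending to one, $\widehat B$ is interior and $\dot\Xi_n(\widehat B)^*\,\Xi_n(\widehat B)=0$. Therefore

$$
\widehat B-B_0=\mathbb P_n\,\mathrm{IF}+o_p(n^{-1/2}),\qquad \mathrm{IF}=-(\Lambda^*\Lambda)^{-1}\Lambda^*\big\{D(B_0;X,z)\otimes\Phi(X)\big\}.\tag{9}
$$

The function $\mathrm{IF}$ is bounded and centered, so the central limit theorem applies. Replacing $(B_0,\Lambda)$ by $(\widehat B,\dot\Xi_n(\widehat B))$ changes $\mathrm{IF}$ by $o_p(1)$ uniformly in $(X,z)$. The plug-in covariance is thus consistent.

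For nondegeneracy, let $\Xi(B;B')$ be the population moment when the true parameter is $B'$ and $G$ is unchanged. Since $\Xi(B';B')=0$ for all $B'$, its derivative in the second argument at $(B_0,B_0)$ is $-\Lambda$. Hence

$$
\mathbb E_{B'}\,\mathrm{IF}=B'-B_0+o(\|B'-B_0\|_F).
$$

The laws of $(X,z)$ under $B'$ and $B_0$ have the same null sets. So no nonzero linear functional on the subspace can annihilate $\mathrm{IF}$ almost surely. ∎

### B.3 Proof of Theorem 6

It suffices to treat $T=K+1$. For smaller $T$, append independent rows that are uniform on a cube, and note that an estimator may ignore the extra items.

Fix an interior point $B_0$ and a direction $E$ with $\|E\|_F=1$ whose columns sum to zero. Let $B_\tau=B_0+\tau E$. For small $\tau>0$ we have $B_\tau\in\mathcal B$ and $\mathrm{dist}(B_\tau,B_0)=\tau$.

Let $M_0$ correspond to $\alpha=0$ and to a matrix $R$ with positive entries that satisfies A1 strictly. Normalizing columns shows that every matrix near $M_0$ has the form $R'\mathrm{diag}(e^{\alpha'})$ with $(\alpha',R')$ satisfying A1.

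Let a superscript $\tau$ denote evaluation at $B_\tau$. Define

$$
u^\tau=(V^\tau)^{-1}v^\tau_{K+1},\qquad Q_\tau=V^0\,\mathrm{diag}(u_t^0/u_t^\tau)_{t\le K}\,(V^\tau)^{-1}.
$$

As in Lemma 11, for almost every $X$ the matrix $V^0$ is invertible and $u^0$ has no zero entry. For such $X$, the matrix $Q_\tau$ is defined for small $\tau$ and tends to $I$. It satisfies

$$
Q_\tau v_t^\tau=(u_t^0/u_t^\tau)\,v_t^0\quad(t\le K),\qquad Q_\tau v^\tau_{K+1}=v^0_{K+1}.
$$

Let $\mathcal S_\tau$ be the set of $X$ for which $Q_\tau$ is defined, all ratios $u_t^0/u_t^\tau$ are positive, and $M_0Q_\tau$ satisfies A1. By dominated convergence, $\mathbb P(X\notin\mathcal S_\tau)\to0$ as $\tau\to0$.

Now compare two models. The first has parameter $B_0$ and $M=M_0$. The second has parameter $B_\tau$, with $M=M_0Q_\tau$ on $\mathcal S_\tau$ and $M=M_0$ elsewhere. By (1), the two conditional laws of $z$ coincide on $\mathcal S_\tau$. Off that set, their probabilities are bounded below and differ by at most $C\tau$.

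The Kullback–Leibler divergence for $n$ sources is therefore at most $Cn\tau^2\,\mathbb P(X\notin\mathcal S_\tau)$. For $\tau=\lambda/\sqrt n$ with $\lambda$ fixed, it tends to zero, and so does the total variation distance. Le Cam's two-point bound shows that the minimax risk is at least $(1-o(1))\lambda/(2\sqrt n)$. Since $\lambda$ is arbitrary, the theorem follows. ∎

### B.4 Proof of Proposition 7

Fix $(X,\nu)$. After removing ties and adding points if necessary, we may assume that the linear predictors are $\eta_1<\eta_2<\eta_3$. Let $q_t=\rho_0+\bar\rho\,\mu(\alpha+\eta_t)$, and define

$$
g(\lambda)=\int_{\eta_2}^{\eta_3}e^{\lambda u}\,du\Big/\int_{\eta_1}^{\eta_2}e^{\lambda u}\,du.
$$

This function is strictly increasing on $\mathbb R$. For $\lambda>0$,

$$
\frac{\mu(\alpha'+\lambda\eta_3)-\mu(\alpha'+\lambda\eta_2)}{\mu(\alpha'+\lambda\eta_2)-\mu(\alpha'+\lambda\eta_1)}=g(\lambda)\,\frac{1+e^{\alpha'+\lambda\eta_1}}{1+e^{\alpha'+\lambda\eta_3}}.
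$$

As $\alpha'$ increases over $\mathbb R$, this ratio decreases from $g(\lambda)$ to $g(-\lambda)$. The case $\lambda=1$ shows that $(q_3-q_2)/(q_2-q_1)$ lies in $(g(-1),g(1))$. So for $\lambda>1$ there are unique $\alpha'$, $\rho_0'$ and $\bar\rho'>0$ such that

$$
q_t=\rho_0'+\bar\rho'\,\mu(\alpha'+\lambda\eta_t),\qquad t=1,2,3.
$$

Put $\rho_1'=1-\rho_0'-\bar\rho'$. It remains to check that the new rates are nonnegative. Multiply the difference of the two response curves by $(1+e^{\alpha+u})(1+e^{\alpha'+\lambda u})$. The result is

$$
(\rho_0-\rho_0')+(1-\rho_1-\rho_0')e^{\alpha+u}+(\rho_0+\rho_1'-1)e^{\alpha'+\lambda u}+(\rho_1'-\rho_1)e^{\alpha+\alpha'+(1+\lambda)u}.
$$

This function of $u$ has three real zeros, and its exponents are ordered as $0<1<\lambda<1+\lambda$. Its second coefficient is positive, because $\rho_0'<q_1<1-\rho_1$. Descartes' rule of signs for exponential sums forces the signs $-,+,-,+$. Hence $\rho_0'>\rho_0$ and $\rho_1'>\rho_1$. The measurable map $(X,\nu)\mapsto(\alpha',\rho_0',\rho_1')$ defines the required noise law. ∎

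## Appendix C. Proofs for Results in Section 5

Throughout, $\varepsilon_n=\sqrt{s\log(np)/n}\le1$.

### C.1 Three Lemmas

**Lemma 12.** *Let $f(\eta,z)$ be bounded and Lipschitz in $\eta$, with values in $\mathbb R^4$ or in $\mathbb R^{4\times4}$. With probability at least $1-C/(np)$, we have $\mathbb P_n\|X\|_F^2\le Cp$ and, respectively,*

$$
\big|(\mathbb P_n-\mathbb E)\,u^\top X^\top f(X\beta,z)\big|\le C'\varepsilon_n\qquad\text{or}\qquad\big|(\mathbb P_n-\mathbb E)\,u^\top X^\top f(X\beta,z)Xu'\big|\le C'\varepsilon_n.
$$

*These bounds hold simultaneously for all $2k$-sparse $\beta\in\mathbb B_2(r+1)$ and all $2k$-sparse unit vectors $u,u'$. The constant $C'$ may also depend on $f$ and $L$.*

*Proof.* The variable $\|X\|_F^2/p$ has bounded sub-exponential norm. Bernstein's inequality gives the first claim with probability at least $1-e^{-n}\ge1-1/(np)$.

For fixed $(\beta,u,u')$, the summands also have bounded sub-exponential norm. A deviation of $C'\varepsilon_n$, with $C'\ge1$, therefore has probability at most $2\exp\{-cC's\log(np)\}$.

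On each support, take a net of radius $(np)^{-2}$ for each of $\beta$, $u$ and $u'$. There are at most $\exp\{CLs\log(np)\}$ triples in total, so a union bound applies once $C'$ is large. On the first event, the empirical and population averages are Lipschitz in $(\beta,u,u')$ with constant at most

$$
C(\mathbb P_n+\mathbb E)(1+\|X\|_F)^3\le Cn^{1/2}p^{3/2}.
$$

The discretization error is thus at most $Cn^{-3/2}$. ∎

Let $\mathcal V(\beta)$ be the expectation of (7), let $g=\mathbb Eg_n$, and let $u_0=\beta_0/\|\beta_0\|_2$. Write $\sigma^2(u)=\mathbb E\{u^\top X^\top\psi(X\beta_0,z)\}^2$.

**Lemma 13.** *The following hold with constants that do not depend on $h$ or $L$.*

*(a) $\gamma_-I\preceq J\preceq\gamma_+I$ for some $\gamma_\pm>0$. Also $\sigma^2(u)\ge c\|u\|_2^2$ and $\|\nabla\Psi(\beta)-J\|_2\le C\|\beta-\beta_0\|_2$.*

*(b) $\mathcal V(\beta_0)-\mathcal V(\beta)\le C\|\beta-\beta_0\|_2$. For each $\epsilon>0$ there is $\zeta(\epsilon)>0$ such that $\mathcal V(\beta_0)-\mathcal V(\beta)\ge\zeta(\epsilon)$ whenever $1/r\le\|\beta\|_2\le r$ and $\|\beta-\beta_0\|_2\ge\epsilon$.*

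*(c) Let $\|b\|_2\le1$ and $h\le c_X$, and let $\Delta_b$ be the distance from $u_0$ to the span of $b$. Then*

$$
\langle g(b),u_0-b\rangle\ge\tfrac12\|\beta_0\|_2\,\big(c\,h\,\Delta_b^2-h^2/4\big).
$$

*Proof.* By the mean value theorem, $\mathbb E[z_1-z_2\mid X,\nu]=\vartheta\,\delta^\top\beta_0$. Here $\vartheta\in[0,1/4]$ equals $\bar\rho\,\mu'$ at a point between $\alpha+x_1^\top\beta_0$ and $\alpha+x_2^\top\beta_0$.

Let $U$ be as in A3, with $\beta_0=Ub_0$. On the event $XU\in\mathcal W$, the four linear predictors are bounded by a constant. On that event, $\omega$, $\vartheta$ and the conditional probability of each label pattern are therefore at least $c$. So for every Borel $f\ge0$,

$$
\min\big\{\mathbb E[\omega f(XU)],\ \mathbb E[\vartheta f(XU)]\big\}\ge c\int_{\mathcal W}f(W)\,dW.\tag{10}
$$

We also use one explicit calculation. For $\eta^*=(0,1,2,3)^\top$ and $\lambda>0$,

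$$
m_2(\lambda\eta^*)/m_1(\lambda\eta^*)=4\cosh^2(\lambda/2).\tag{11}
$$

Differentiating at $\lambda=1$ gives $w(\eta^*)^\top\eta^*\ne0$.

(a) The upper bound on $J$ and the Lipschitz bound follow from A3(i), because the first two derivatives of $\psi$ are bounded.

For the lower bounds, take a unit vector $u=U\bar u$, with $U$ chosen so that its span contains both $u$ and $\beta_0$. At $z=(1,0,1,0)$ and $z=(1,1,0,0)$, the function $\varphi$ equals $m_2$ and $-m_1$. Hence $\mathbb E[\varphi(X\beta_0,z)^2\mid X,\nu]\ge c\|m(X\beta_0)\|_2^2$ when $XU\in\mathcal W$. By A3(ii), (6), (10) and the boundedness of $m$, both $\sigma^2(u)$ and $u^\top Ju$ are at least a constant times

$$
\int_{\mathcal W}\|m(Wb_0)\|_2^2\,\{w(Wb_0)^\top W\bar u\}^2\,dW.
$$

There is a $W\in\mathbb R^{4\times2}$ such that $Wb_0=\eta^*$ and $W\bar u$ is a nonzero multiple of $\eta^*$. The integrand is analytic and nonzero at this $W$, so the integral is positive. It is continuous in $(b_0,\bar u)$, which ranges over a compact subset of $\mathbb R^2\times\mathbb R^2$ that does not depend on $p$. Its minimum is therefore a positive constant.

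(b) Write $\bar m=m/\|m\|_2$. Proposition 1 gives

$$
\mathcal V(\beta_0)-\mathcal V(\beta)=\mathbb E\big[\omega\{\|m(X\beta_0)\|_2-\langle m(X\beta_0),\bar m(X\beta)\rangle\}\big]+\mathbb E\big[\vartheta\{|\delta^\top\beta_0|-\delta^\top\beta_0\,\mathrm{sign}(\delta^\top\beta)\}\big].
$$

Both expressions in braces are nonnegative. They are at most $2\|m(X\beta)-m(X\beta_0)\|_2$ and $2|\delta^\top(\beta-\beta_0)|$, respectively. This gives the upper bound.

For the lower bound, choose $U$ so that also $\beta=Ub$, and apply (10) to both terms. The resulting integrals are continuous in $(b,b_0)$ by dominated convergence, since $m(Wb)\ne0$ and $(Wb)_1\ne(Wb)_2$ for almost every $W$.

If the second integral vanishes, then $b=\lambda b_0$ with $\lambda>0$. If the first also vanishes, then $m(\lambda\eta)\wedge m(\eta)=0$ on a set of positive measure, and hence for all $\eta$. By (11), $\lambda=1$. So the sum is positive unless $b=b_0$, and compactness gives $\zeta(\epsilon)$.

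(c) We use $u^2-uv\ge(u^2-v^2)/2$ and the fact that $\chi_h(\delta^\top b)$ vanishes unless $|\delta^\top b|\le h$. These give

$$
\langle g(b),u_0-b\rangle\ge\tfrac12\|\beta_0\|_2\Big(\mathbb E\big[\vartheta\,\chi_h(\delta^\top b)(\delta^\top u_0)^2\big]-h^2/4\Big).
$$

Choose $U$ so that $b$ is a multiple of its first column and $u_0=U(\cos\phi,\sin\phi)^\top$, with $|\sin\phi|=\Delta_b$. Apply (10). The cross term integrates to zero, because $\mathcal W$ is invariant under negating the second column of $W$. Since $\|b\|_2\le1$, the expectation is at least

$$
c\,\Delta_b^2\int_{\mathcal W}\chi_h(W_{11}-W_{21})\,(W_{12}-W_{22})^2\,dW\ \ge\ c\,h\,\Delta_b^2.\qquad∎
$$

**Lemma 14.** *If $\beta$ is $s$-sparse and $k=Ls$ with $L\ge2$, then for every $u$,*

$$
\|H_ku-\beta\|_2\le\{1+(L-1)^{-1/2}\}\,\|u-\beta\|_{(2k)}.
$$

*Proof.* The case $k\ge p$ is trivial. Otherwise let $I$ be the set of $k$ retained indices and $S$ the support of $\beta$. Then $H_ku-\beta=(u-\beta)_{I\cup S}-u_{S\setminus I}$.

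Every entry of $u$ on $S\setminus I$ is at most every entry on $I\setminus S$ in magnitude, and $|I\setminus S|\ge k-s$. Since $u=u-\beta$ on $I\setminus S$, we get $\|u_{S\setminus I}\|_2^2\le\frac s{k-s}\|(u-\beta)_{I\setminus S}\|_2^2$. The triangle inequality completes the proof. ∎

### C.2 Proof of Theorem 8

Take $\gamma_\pm$ from Lemma 13(a) and put $\iota=\gamma_-/\gamma_+$. By that lemma, there is a constant $\epsilon_0\in(0,1]$ such that

$$
\|\beta-\Psi(\beta)/\gamma_+-\beta_0\|_2\le(1-\iota/2)\,\|\beta-\beta_0\|_2\qquad\text{whenever }\|\beta-\beta_0\|_2\le\epsilon_0.\tag{12}
$$

We will choose $h$ small, then $L$ large, and finally require $\varepsilon_n$ to be below a small constant. The last requirement is the sample size condition of the theorem. We work on the events of Lemma 12 for $g_n$, applied to the first half of the sample, and for $\Psi_n$.

*Step 1.* Put $\bar b_j=H_kb_j$ and $g_j=g_n(\bar b_j)$. Then $\|g_j\|_2^2\le Cp$. Since $u_0\in\mathcal K$ and projection is nonexpansive,

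$$
\|b_{j+1}-u_0\|_2^2\le\|b_j-u_0\|_2^2-\frac2{p\sqrt n}\langle g_j,u_0-b_j\rangle+\frac C{np}.
$$

Summing over $j\le np$ shows that some $j$ has $\langle g_j,u_0-b_j\rangle\le C/\sqrt n$.

To pass to the population we use three facts. First, $|\langle u,b\rangle|\le2\|u\|_{(s)}$ for $b\in\mathcal K$, as one sees by separating the $s$ largest entries of $u$. Second, $\|b_j-\bar b_j\|_2^2\le\|b_j\|_1^2/k\le1/L$. Third, $\|g(b)\|_2\le C$ for all $b$ and $h$. With Lemma 12, these give

$$
\langle g(\bar b_j),u_0-\bar b_j\rangle\le C/\sqrt n+C'\varepsilon_n+C/\sqrt L,
$$

where only $C'$ depends on $h$ and $L$. For $L$ large and then $\varepsilon_n$ small, the right side is at most $h^2$.

Lemma 13(c) now gives $\Delta_{\bar b_j}^2\le Ch$. For small $h$ this implies $\bar b_j\ne0$, and one of $\pm\bar b_j/\|\bar b_j\|_2$ lies within $C\sqrt h$ of $u_0$. So some candidate lies within $C\sqrt h+1/n$ of $\beta_0$.

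*Step 2.* There are at most $Cn^2p$ candidates, and they depend only on the first half of the sample. The score (7) is bounded by 3 in absolute value. By Hoeffding's inequality, with probability at least $1-1/(np)$, every candidate's average score is within $C\varepsilon_n$ of $\mathcal V$. The upper bound in Lemma 13(b) gives

$$
\mathcal V(\beta_0)-\mathcal V(\beta^{(0)})\le C\sqrt h+C\varepsilon_n.
$$

This is below $\zeta(\epsilon_0)$ for small $h$ and $\varepsilon_n$. Hence $\|\beta^{(0)}-\beta_0\|_2\le\epsilon_0$.

*Step 3.* Require also that $L$ satisfy $\{1+(L-1)^{-1/2}\}(1-\iota/2)\le1-\iota/4$. Suppose $\beta^{(l)}$ is $k$-sparse and within $\epsilon_0$ of $\beta_0$. Lemma 14, (12) and Lemma 12 give

$$
\|\beta^{(l+1)}-\beta_0\|_2\le(1-\iota/4)\,\|\beta^{(l)}-\beta_0\|_2+C\varepsilon_n.
$$

For small $\varepsilon_n$, induction keeps all iterates within $\epsilon_0$ of $\beta_0$. Therefore $\|\widehat\beta-\beta_0\|_2\le(1-\iota/4)^n+C\varepsilon_n\le C\varepsilon_n$. ∎

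### C.3 Proof of Theorem 9

Work on the event of Theorem 8 and on the events of Lemma 12 for $f=\psi$, $\nabla\psi$ and $\psi\psi^\top$. Their joint probability tends to one. Let $\Delta=\widehat\beta-\beta_0$. By Lemmas 12 and 13(a), for all $\tau\in[0,1]$ and all $2k$-sparse $u$ and $u'$,

$$
\big|u^\top\{\nabla\Psi_n(\beta_0+\tau\Delta)-J\}u'\big|\le C\varepsilon_n\|u\|_2\|u'\|_2.\tag{13}
$$

We have $J\theta=e_j$, $\|I-J/\gamma_+\|_2\le1-\iota$ and $1/\gamma_+\le\|\theta\|_2\le1/\gamma_-$. Lemma 14 and (13) give

$$
\|\theta^{(l+1)}-\theta\|_2\le(1-\iota/4+C\varepsilon_n)\,\|\theta^{(l)}-\theta\|_2+C\varepsilon_n.
$$

Since $\varepsilon_n\to0$, it follows that $\|\widehat\theta-\theta\|_2\le C\varepsilon_n$ for large $n$.

Let $\bar J=\int_0^1\nabla\Psi_n(\beta_0+\tau\Delta)\,d\tau$, so that $\Psi_n(\widehat\beta)=\Psi_n(\beta_0)+\bar J\Delta$. Since $J$ is symmetric, $\theta^\top J\Delta=\Delta_j$. Therefore

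$$
\widehat\beta_j^{\,\mathrm{db}}-\beta_{0j}=-\theta^\top\Psi_n(\beta_0)-(\widehat\theta-\theta)^\top\Psi_n(\beta_0)-\widehat\theta^\top(\bar J-J)\Delta-(\widehat\theta-\theta)^\top J\Delta.
$$

By Lemma 12, (13) and the two error bounds, each of the last three terms is $O(\varepsilon_n^2)=o(n^{-1/2})$.

The first term is an average of independent centered variables with bounded third moments. Their variance $\sigma^2(\theta)$ lies between two positive constants, by A3(i) and Lemma 13(a). Lyapunov's theorem gives $\sqrt n\,\theta^\top\Psi_n(\beta_0)/\sigma(\theta)\to\mathcal N(0,1)$ in distribution.

Finally, $\beta\mapsto\mathbb E[X^\top\psi(X\beta,z)\psi(X\beta,z)^\top X]$ is bounded and Lipschitz in operator norm. With Lemma 12, this gives $\widehat\sigma^2=\sigma^2(\theta)+O(\varepsilon_n)$. Slutsky's lemma completes the proof. ∎
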